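# On the Running Time of Training a Three-Node Network on Binary Inputs

Claude

*Autonomous unpublished manuscript*

## Abstract

DasGupta, Siegelmann and Sontag proved that it is NP-complete to load binary examples onto a network with two saturated-linear hidden nodes. We study how the cost of this problem depends on the dimension $n$ and the number $m$ of examples. Enumeration solves it in time $(22m/n)^n$, up to a polynomial factor. We prove that its instances can encode satisfiability questions on $(1-o(1))\,n\log_2(m/n)$ Boolean variables whenever $n^{1+\Omega(1)}\le m\le 2^{o(n)}$, and on $(\frac14-o(1))n^2$ variables when $m$ is unrestricted. The original reduction encodes fewer than $n$.

Consequently, binary inputs cannot be loaded in time $2^{O(n)}$ unless FPT = W[1], nor in time $2^{n^{2-\eta}}$ under the Satisfiability Hypothesis, while time $2^{n^2}$ suffices. The results extend to proper learning, and to threshold and ReLU nodes.

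## 1 Introduction

Training a neural network of fixed architecture means finding weights that reproduce a list of labeled examples. This is known as *loading* the examples. Blum and Rivest [3] showed that loading binary examples is NP-complete already for two hidden threshold nodes. DasGupta, Siegelmann and Sontag [7] proved the same for the continuous saturated-linear activation $\pi$.

These theorems leave open how severe the dependence on the dimension is. Their reductions spend one input coordinate on each Boolean choice, so they cannot exclude a running time of $2^n$. The known algorithms enumerate the cells of a hyperplane arrangement and take time $m^{O(n)}$. This is $2^{O(n\log n)}$ for polynomially many examples, and $2^{O(n^2)}$ in general.

We show that the enumeration bound is the right one, under the assumptions reviewed in section 1.1. Our main theorem is an unconditional reduction in which a typical input coordinate carries about $\log(m/n)$ Boolean variables instead of one. Together with a simpler reduction from Clique, it gives the following consequences for **binary** inputs. Here $\delta,\eta>0$ are arbitrary constants, and logarithms are to base 2.

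| Number of examples | Loading in time | would imply |
|---|---|---|
| unrestricted | $2^{O(n)}$ | FPT = W[1] |
| unrestricted | $2^{n^{2-\eta}}$ | the Satisfiability Hypothesis fails |
| $m(n)\ge n^{1+\delta}$ | $2^{(n\log m)^{1-\eta}}$ | the Satisfiability Hypothesis fails |
| $n^4$ | $2^{o(n\log n)}$ | $k\times k$ Clique in time $2^{o(k\log k)}$ |
| unrestricted | $2^{o(n^2)}$ | cliques of size $O(\log V)$ in time $V^{o(\log V)}$ |
| $n^{1+\delta}\le m(n)\le 2^{o(n)}$ | $(m/n)^{(1-\eta)n}$ | CNF-SAT with $N\,\mathrm{polylog}\,N$ clauses in time $2^{(1-\Omega(\eta))N}$ |

The last row matches the upper bound including the constant in the exponent.

The closest earlier work is that of Giannopoulos, Knauer and Rote [10]. They reduce $k$-Clique to separating points of $\mathbb R^{2k}$ by two hyperplanes, and Froese and Hertrich [8] transfer this to ReLU networks. Sharp exponents for related fitting problems appear in [19, 20]. These bounds in terms of the dimension use inputs of growing precision, which the Boolean cube does not offer. Another line of work [9, 13] proves hardness when the trainer may use more nodes than necessary, and concerns polynomial time. We know of no earlier lower bound for loading binary inputs that is superexponential in the dimension.

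Several of our tools have precedents. Exclusive-or patterns assign roles to hyperplanes in [3, 7]. Forcing geometrically growing weights by binary examples is classical in threshold logic (see [11]). Lemma 3.3 is a batch code in the sense of [12], of the finite-geometry kind studied in [22].

The paper has four more sections:

- Section 2 fixes the model and proves the upper bound.
- Section 3 proves the reductions and their consequences for loading and learning.
- Section 4 treats threshold and ReLU nodes.
- Section 5 lists what remains open.

### 1.1 Some complexity assumptions

Bounds of this kind used to be based on the Exponential Time Hypothesis. The preprints [6, 21] report its refutation, and we use neither it nor its strong form.

The *Satisfiability Hypothesis* (SH) of Stearns and Hunt [24] states that for no $\eta>0$ can CNF formulas $\varphi$ be decided in time $O(2^{|\varphi|^{1-\eta}})$, where $|\varphi|$ is the length of the formula. It is proposed in [17] as the replacement for the Exponential Time Hypothesis.

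The assumption FPT $\ne$ W[1] says that $k$-cliques in graphs on $V$ vertices cannot be detected in time $F(k)V^{O(1)}$ for a computable $F$. In *partitioned Clique*, the vertices are divided into $k$ classes and one asks for a clique meeting every class. With classes of size $k$ this is *$k\times k$ Clique* [14], for which no $2^{o(k\log k)}$ algorithm is known (see [18]). Detecting cliques of size $O(\log V)$ in time $V^{o(\log V)}$ would refute the planted clique hypothesis of [15].

### 1.2 Probabilistic learnability

We use the model of [7], with the confidence fixed. A learner receives $n$ and $\epsilon$. It can sample from arbitrary distributions $D^+$ and $D^-$ on the positive and the negative points of an unknown network on $\{0,1\}^n$. With probability at least $1/2$, it must output rational weights for the *same architecture* whose error is less than $\epsilon$ under both distributions.

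## 2 Preliminaries and previous works

### 2.1 The 2 $\phi$-node architecture and the loading problem

For an activation function $\phi$, a *2 $\phi$-node network* labels $x$ with $'+'$ if

$$\alpha\,\phi(a(x))+\beta\,\phi(b(x))>\gamma, \tag{1}$$

and with $'-'$ otherwise. Here $a,b$ are affine functions and $\alpha,\beta,\gamma$ are real numbers. Our main concern is $\pi(t)=\min(1,\max(0,t))$. A set of labeled points is *loadable* if some network reproduces all its labels. The *loading problem* is to decide this.

In [7] the functions $a,b$ have no constant terms. All our results hold under either convention. The main result of [7], its Theorem 3.1, is that loading the 2 $\pi$-node architecture with inputs in $\{0,1\}^n$ is NP-complete.

### 2.2 Loading by enumeration

The method of the next proof goes back to Megiddo [16]; see also [2]. It is enough to enumerate the behavior of one of the two hidden nodes.

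**Theorem 2.1** *Given $m\ge n$ labeled points of $\{0,1\}^n$, one can load them onto the 2 $\pi$-node architecture, or report that this is impossible, in time $(22m/n)^n\,m^{O(1)}$.*

**Proof.** We have $\alpha\pi(t)=\operatorname{med}(0,\alpha,\alpha t)$, where med is the median. So the conditions (1) are exactly the conditions

$$U(x)+\operatorname{med}(0,\beta,v(x))>\gamma,\qquad U(x)=\operatorname{med}(0,\alpha,u(x)),$$

with $u,v$ affine (linear, under the convention of [7]).

Consider the six differences among $0,\alpha,\gamma,\gamma-\beta$, and the differences between each $u(x)$ and these four numbers. These are $h=4m+6$ linear forms in at most $d=n+4$ parameters. By the standard bound on the faces of a hyperplane arrangement, they have at most

$$\sum_{i\le d}2^i\binom hi\le (2eh/d)^d\le(22m/n)^{n+4}$$

sign vectors. We list these by extending feasible prefixes one form at a time, using linear programming.

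Fix a sign vector. For each example it identifies $U(x)$ as one of $0,\alpha,u(x)$, and it tells which of $0$ and $\beta$ exceed $\gamma-U(x)$. If both do, the output is $'+'$. If neither does, it is $'-'$. Otherwise it is $'+'$ exactly when $v(x)>\gamma-U(x)$. Hence the weights that have this sign vector and load the data form the solution set of a system of linear equations and strict or weak inequalities. Such a system is solvable in polynomial time. □

Since $m\le2^n$, the running time is $O(2^{n^2})$.

**Remark 2.1** *The number of candidate classifiers does not by itself make the problem this hard.* There are $2^{\Theta(n^2)}$ slabs $\{x:|w\cdot x+w_0|\le1\}$ on the cube, yet a consistent slab can be found in time $2^{O(n\log n)}$.

Indeed, absorb $w_0$ by a constant coordinate. Negative points outside the span of the positive ones can be ignored, by adding a large generic functional that vanishes on that span. Keep $d$ coordinates onto which the span projects bijectively, and let the rows of $P$ be $d$ independent positive points. Round $dw$ to an integer vector $z$. Then $z\cdot x$ and $w\cdot x$ have the same sign on the remaining negative points, and $Pz$ is an integer vector with entries of absolute value at most $3d/2$. So there are at most $(3d+1)^d$ candidates for $z$, and each leaves a linear program.

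## 3 The Loading Problem for the 2 $\pi$-node Architecture

Our main theorem is the following. Clauses are always assumed nonempty.

**Theorem 3.1** *Fix $0<\delta,\eta<1$. Let $n$ be sufficiently large, and let $\ell$ be an integer with $\delta\log n\le\ell\le n/2$. Let $\varphi$ be a CNF formula with at most*

$$(1-\eta)\,\ell\,(n-\ell)$$

*variables and at most $n2^{\eta\ell/2}$ clauses, each with at most $(\log n)^{1/5}$ literals. In deterministic time $2^\ell n^{O(1)}$ one can construct a set of at most $n2^\ell$ labeled points of $\{0,1\}^n$ that is loadable onto the 2 $\pi$-node architecture if and only if $\varphi$ is satisfiable.*

Part of the same construction gives a second reduction.

**Theorem 3.2** *Partitioned Clique with $k$ classes of at most $V\ge2$ vertices reduces in polynomial time to loading $O(k^2V^2)$ binary examples of dimension $2k+O(\log kV)$ onto the 2 $\pi$-node architecture.*

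Call an integer function $m(n)$ a *sample bound* if it is computable in time $n^{O(1)}$ and, for some $\delta>0$ and all large $n$,

$$n^{1+\delta}\le m(n)\le2^n,\qquad m(n+1)\le2m(n).$$

Let $\mathrm{LOAD}_m$ be the loading problem restricted to at most $m(n)$ binary examples in dimension $n$. Put

$$\ell(n)=\min\{\lfloor\log(m(n)/n)\rfloor,\lfloor n/2\rfloor\},\qquad E(n)=\ell(n)\,(n-\ell(n)).$$

We always have $E(n)=\Theta(n\log m)$. If $m=2^{o(n)}$, then $E(n)=(1-o(1))\,n\log(m/n)$. If $m=2^n$, then $E(n)=\lfloor n^2/4\rfloor$ for large $n$.

**Corollary 3.1** *Let $m$ be a sample bound and let $0<\eta<1$.*

(a) *Under SH, $\mathrm{LOAD}_m$ cannot be solved in time $2^{O((n\log m)^{1-\eta})}$.*

(b) *If $\mathrm{LOAD}_m$ can be solved in time $O(2^{(1-\eta)E(n)})$, then for every $c$, CNF formulas with $N$ variables and at most $N\log^cN$ clauses can be decided in time $O(2^{(1-\eta/2)N})$.*

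(c) *If $\mathrm{LOAD}_{2^n}$ can be solved in time $2^{O(n)}$, then FPT = W[1]. If it can be solved in time $2^{o(n^2)}$, then cliques of size $O(\log V)$ can be detected in time $V^{o(\log V)}$.*

(d) *If $\mathrm{LOAD}_{n^4}$ can be solved in time $2^{o(n\log n)}$, then $k\times k$ Clique can be solved in time $2^{o(k\log k)}$.*

The proof has five steps:

1. Describing the regions that the network can accept [subsection 3.1].
2. Reducing separation by two halfspaces to loading, with five extra coordinates [subsection 3.2].
3. Using binary examples to constrain subset sums of large integer weights [subsection 3.3].
4. Packing a formula into few integers, so that each clause can be evaluated from one subset sum [subsection 3.4].
5. Choosing the parameters [subsection 3.5].

Subsection 3.6 treats learning.

### 3.1 The Regions Accepted by the Network

Halfspaces may be open or closed, and we count the empty set and the whole space among them. The next lemma is the classification of [7, section 3.1], with constant terms allowed in the hidden nodes.

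**Lemma 3.1** *The positive region of a 2 $\pi$-node network has one of the forms*

$$\text{(I)}\ H_1\cap H_2\cap H_3,\qquad\text{(II)}\ H_1\cup H_2\cup H_3,\qquad\text{(III)}\ H_1\cup(H_2\cap H_3),$$

*where the $H_i$ are halfspaces.*

**Proof.** Using $\pi(1-t)=1-\pi(t)$ and symmetry, assume $\alpha\ge\beta\ge0$. Put $u=\alpha a(x)$ and $v=\beta b(x)$. Let $U$ and $V$ be their truncations to $[0,\alpha]$ and $[0,\beta]$. The region is $\{U+V>\gamma\}$, which is trivial unless $0\le\gamma<\alpha+\beta$.

*Case 1: $\gamma\ge\alpha$.* The region is given by $u+\beta>\gamma$, $\alpha+v>\gamma$ and $u+v>\gamma$. Indeed, both descriptions force $u,v>0$, and then $U+V=\min(u+v,\,u+\beta,\,\alpha+v,\,\alpha+\beta)$. This is form (I).

*Case 2: $\gamma<\beta$.* A term that reaches its upper limit exceeds $\gamma$ by itself. So the condition is $\max(0,u)+\max(0,v)>\gamma$, that is, $\max(u,v,u+v)>\gamma$. This is form (II).

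*Case 3: $\beta\le\gamma<\alpha$.* A point with $u>\gamma$ is positive, and a point with $u\le\gamma-\beta$ is negative. In between, $U=u$ and $0\le\gamma-u<\beta$, so the point is positive exactly when $u+v>\gamma$. This is form (III). □

In particular, Case 1 gives

$$\pi(a)+\pi(b)>1\iff a>0,\ b>0,\ a+b>1. \tag{2}$$

### 3.2 The 2-halfspace Problem

The *2-halfspace problem* (2HP) is the following.

INSTANCE: A nonempty set $D$ of labeled points of $\{0,1\}^n$.

QUESTION: Are there affine functions $f,g$ such that a point of $D$ is labeled $'+'$ exactly when $f\ge0$ and $g\ge0$ there?

As $D$ is finite, allowing strict inequalities does not change the answer.

**Lemma 3.2** *From an instance $D$ of 2HP one can construct in polynomial time a set $D'$ of $7|D|$ labeled points of $\{0,1\}^{n+5}$ such that:*

(a) *If $D$ has a solution, then $D'$ is classified by (2) for some linear functions $a,b$.*

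(b) *If $D'$ is classified by a region of form (I), (II) or (III), then $D$ has a solution.*

**Proof.** The last coordinate equals 1 at every point. It turns affine functions into linear ones, and we omit it from the notation. For each point $x$ of $D$ we include seven points $(x,z)$:

| $z=z_1z_2z_3z_4$ | label |
|---|---|
| $0000,\ 1100$ | that of $x$ |
| $1000,\ 0100,\ 0011$ | $-$ |
| $0010,\ 0001$ | $+$ |

Thus the layers $0000$ and $1100$ are copies of $D$.

(a) After a small shift and a rescaling, we may assume $0<|f|,|g|<1$ on $D$. Put

$$F=f+z_1-z_2+5(z_3+z_4),\qquad G=g-z_1+z_2+(z_3+z_4),$$

and let $a=F/6$ and $b=(G-F+6)/6$. Condition (2) becomes $F>0$, $G>0$, $G-F+6>0$.

On the two copies, the third inequality holds and the first two read $f>0$, $g>0$. On the layers $0010$ and $0001$ all three hold. On $0100$, $1000$ and $0011$, respectively, the first, second and third inequality fails.

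(b) We use the fact that a halfspace and its complement are both convex.

In form (I), fix a point $x_0$ of $D$. Some $H_i$ excludes $(x_0,0011)$. For every $x$ in $D$,

$$(x_0,0011)+(x,0000)=(x_0,0010)+(x,0001),$$

and both points on the right lie in $H_i$. So $H_i$ contains the whole copy $0000$, and the other two halfspaces solve $D$.

For the other forms, note that

$$(x,0000)+(x',1100)=(x,1000)+(x',0100).$$

Hence a halfspace that contains no negative point misses one of the two copies entirely. In form (III), $H_1$ misses a copy, and $H_2\cap H_3$ classifies that copy. In form (II), two of the halfspaces miss the same copy, and the third alone classifies it. □

By Lemma 3.1, $D'$ is loadable if and only if $D$ has a solution.

### 3.3 Sum Systems

For a vector $w$, write $w(I)=\sum_{i\in I}w_i$. A *sum system* is an instance of the following problem.

INSTANCE: A number $r$ and a list of constraints $(I,T)$, where $\emptyset\ne I\subseteq\{1,\dots,r\}$ and $T$ is a nonempty finite set of integers. Every singleton occurs as $I$ in some constraint.

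QUESTION: Is there $w\in\mathbb Z^r$ with $w(I)\in T$ for all constraints?

The *size* of the system is the sum of $\max T-\min T+1$ over its constraints. Its *height* is the least power of two $M\ge2$ such that every $T$ lies in $[-M,M]$.

**Theorem 3.3** *A sum system with $r$ unknowns, size $S$ and height $M$ can be transformed, in time $S\cdot(r\log M)^{O(1)}$, into an equivalent instance of 2HP with $O(S+\log M)$ points and dimension*

$$r+\log M+O\big(\sqrt{\log M}+\log r\big).$$

Each unknown will be the weight of a single coordinate. It is measured against a *ruler* of about $\log M$ coordinates, which all the unknowns share.

**Proof.** Let $\theta$ be the largest power of $1/2$ with $\theta\le1/(12r)$, and let $\omega=\frac12-\theta$. Let $W$ be the least power of two such that

$$\theta W\ge2J+3,\qquad\text{where }2^J=2WM.$$

Then $J=\log M+O(\log r+\log\log M)$. Put $\kappa=\lceil\sqrt J\rceil$. The coordinates are:

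- $x_1,\dots,x_r$;
- the ruler $\rho_0,\dots,\rho_J$, and a duplicate $\rho'_j$ for each multiple $j$ of $\kappa$ with $0\le j<J$;
- $c_0,\dots,c_\kappa$;
- $e_1,\dots,e_4$, $e'_1,\dots,e'_4$, $o^+$, $o^-$, $y$ and $p$.

Their number is $r+J+O(\sqrt J)$, as required. We identify a binary point with its set of nonzero coordinates, and write $Z+z$ and $Z-z$ for adding and removing a coordinate.

For $0\le i\le\kappa$, let

$$Z_i=\{c_i\}\cup\{\rho_j: j\equiv i \pmod{\kappa+1}\},$$

and let $Z(j)$ be the set $Z_i$ that contains $\rho_j$. For an integer $0\le t\le2^J$, let $R(t)$ consist of those $\rho_j$ for which bit $j$ of $t$ is 1. For $|t|\le M$ with $Wt$ an integer, define

$$A^+(I,t)=\{x_i:i\in I\}\cup\{o^+\}\cup R(W(M+t)),$$

$$A^-(I,t)=\{x_i:i\notin I\}\cup\{o^-\}\cup R(W(M-t)).$$

To *pin* a set $Z$ means to label $Z$ with $'+'$ and all eight points $Z+e_k$, $Z+e'_k$ with $'-'$. The instance has four groups of points.

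**(P1)** Pin $\emptyset$, $A^+(\emptyset,0)$, $A^-(\emptyset,0)$ and every $Z_i$. For each duplicate $\rho'_j$, pin $Z(j)-\rho_j+\rho'_j$. For $1\le j\le J$, let $j^\circ$ be the largest multiple of $\kappa$ smaller than $j$, and pin

$$(Z(j)-\rho_j)\cup\{\rho'_{j^\circ},\rho_{j^\circ},\rho_{j^\circ+1},\dots,\rho_{j-1}\}.$$

This union is disjoint, because $j-j^\circ\le\kappa$.

**(P2)** Label with $'+'$ all pairs $\{e_k,e'_l\}$, the point $\{\rho_0,e_1,\dots,e_4\}$, and the point $(Z_0-\rho_0)\cup\{e'_1,\dots,e'_4\}$.

**(P3)** Label $\{p\}$ with $'+'$ and every $\{p,e_k\}$ with $'-'$. Label both points $A^\pm(\emptyset,\omega)+y$ with $'+'$.

**(P4)** For each constraint $(I,T)$, label $A^+(I,\max T)+p$ and $A^-(I,\min T)+p$ with $'+'$. For every multiple $t$ of $\frac12$ in $[\min T,\max T]\setminus T$, label both points $A^\pm(I,t)+y$ with $'-'$.

There are $O(S+J)=O(S+\log M)$ points. No point gets both labels: every negative point either contains exactly one of the eight coordinates $e_k,e'_k$, or equals $A^\pm(I,t)+y$ with $I\neq\emptyset$, and no positive point is of either kind.

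$\Rightarrow$ Let $w$ solve the system. Give each coordinate other than $y,p$ a value $v$, as follows:

$$v(e_k)=-1,\quad v(e'_k)=1,\quad v(\rho_j)=v(\rho'_j)=4\cdot2^j,\quad v(x_i)=-4Ww_i.$$

Choose $v(c_i)$ and $v(o^\pm)$ so that the sets $Z_i$ and $A^\pm(\emptyset,0)$ have total value 0. Let $f$ and $g$ be linear, with coefficients $v$ and $-v$ on these coordinates. On $y$, both have coefficient $4W\omega$. On $p$, their coefficients are $0$ and $8WM$, respectively.

All pinned sets and all points of (P2) have total value 0, so (P1) and (P2) are classified correctly. Moreover,

$$v(A^\pm(I,t))=\pm4W(t-w(I)).$$

The labels of (P3) are now immediate. The positive labels of (P4) are correct because $\max T-w(I)$ and $w(I)-\min T$ lie in $[0,2M]$. Its negative labels are correct because $|t-w(I)|\ge\frac12>\omega$.

$\Leftarrow$ Let $f,g$ solve the instance. Write $f_z,g_z$ for their coefficients on a coordinate $z$.

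*Step 1: pinned points lie near both hyperplanes.* By symmetry, assume $f(\{e_1\})<0$. Since $\{e_1,e'_l\}$ is positive, $f_{e'_l}>0$ for all $l$. So for every pinned $Z$ we have $f(Z+e'_l)>0$, and hence $g(Z+e'_l)<0$. Taking $Z=\emptyset$ and using the positive points $\{e_k,e'_l\}$, we get $g_{e_k}>0$ for all $k$. Hence $f(Z+e_k)<0$ for every pinned $Z$, and also for $Z=\{p\}$.

In particular, all $f_{e_k}$ and $g_{e'_k}$ are negative. Rescale $f$ and $g$ so that $\max_kf_{e_k}=\max_kg_{e'_k}=-1$. Then

$$0\le f(Z),\,g(Z)<1\ \text{ for every pinned }Z,\qquad\text{and}\qquad f_p<1. \tag{3}$$

The last two points of (P2), together with (3), give $f_{\rho_0}>3$ and $g_{\rho_0}<-3$.

*Step 2: the ruler is accurate.* Write $\approx$ for a difference of absolute value less than 1. Comparing the pinned sets of (P1) with $Z(j)$, we obtain from (3)

$$f_{\rho'_j}\approx f_{\rho_j},\qquad f_{\rho_j}\approx f_{\rho'_{j^\circ}}+f_{\rho_{j^\circ}}+\dots+f_{\rho_{j-1}}.$$

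It follows that $|f_{\rho_{j+1}}-2f_{\rho_j}|<2$ for $0\le j<J$. If $\kappa$ divides $j$, combine the first relation for $j$ with the second for $j+1$. Otherwise $(j+1)^\circ=j^\circ$, and we subtract the second relation for $j$ from that for $j+1$.

Put $\lambda=f_{\rho_J}/2^J$. The errors $\Delta_j=|f_{\rho_j}-2^j\lambda|$ satisfy $\Delta_J=0$ and $2\Delta_j\le\Delta_{j+1}+2$. So $\Delta_j\le2$ for all $j$, and in particular $\lambda>1$. In the same way, $\mu=-g_{\rho_J}/2^J$ satisfies $|g_{\rho_j}+2^j\mu|\le2$ and $\mu>1$.

Define $\xi_i=-f_{x_i}/(\lambda W)$ and $\zeta_i=g_{x_i}/(\mu W)$. Compare $A^\pm(I,t)$ with the pinned set $A^\pm(\emptyset,0)$. The former has at most $J$ ruler coordinates, and the latter has one. The errors therefore add up to at most $2J+3\le\theta W$, and

$$\left|\frac{f(A^\pm(I,t))}{\lambda W}\mp(t-\xi(I))\right|\le\theta,\qquad
\left|\frac{g(A^\pm(I,t))}{\mu W}\pm(t-\zeta(I))\right|\le\theta. \tag{4}$$

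*Step 3: each sum is near an allowed value.* The positive points $A^\pm(\emptyset,\omega)+y$ and (4) give

$$\frac{f_y}{\lambda W}\ge\omega-\theta,\qquad \frac{g_y}{\mu W}\ge\omega-\theta. \tag{5}$$

Fix a constraint $(I,T)$. Its two positive points, together with (4) and $f_p<1$, give

$$\min T-2\theta\le\xi(I)\le\max T+2\theta. \tag{6}$$

Let $t$ be a multiple of $\frac12$ in $[\min T,\max T]\setminus T$. By (4) and (5), $g$ is nonnegative at one of the two negative points $A^\pm(I,t)+y$, since $\omega>2\theta$. So $f$ is negative there, and (4) and (5) yield

$$|t-\xi(I)|>\omega-2\theta=\tfrac12-3\theta. \tag{7}$$

Let $j$ be an integer nearest to $\xi(I)$. By (6), $j\in[\min T,\max T]$. Suppose that $|\xi(I)-j|\ge3\theta$. Then the number $j\pm\frac12$ on the side of $\xi(I)$ also lies in this interval, by (6), and it violates (7). Thus $|\xi(I)-j|<3\theta\le\frac12-3\theta$, and (7) shows that $j\in T$.

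*Step 4: rounding.* Let $w_i$ be the integer nearest to $\xi_i$. The singleton constraints give $|w_i-\xi_i|<3\theta$. For any constraint, with $j\in T$ as in Step 3,

$$|w(I)-j|<3\theta(r+1)<1.$$

Hence $w(I)=j\in T$. □

### 3.4 Packing a Formula into a Sum System

An $\ell$-bit unknown can store $\ell$ Boolean variables. The difficulty is that a clause needs bits from several unknowns, and adding the unknowns mixes their bits. We apply the next lemma twice. The first application lets a *weighted* sum reveal the required bits, and the second turns weighted sums into subset sums.

For a prime $\sigma\ge2h$, let $\mathcal L(\sigma,h)$ be the set of the $2h\sigma^2$ affine lines in $\mathbb F_\sigma^3$ whose direction is $(1,t,t^2)$ for some $t\in\{0,\dots,2h-1\}$.

**Lemma 3.3** *Given a sequence of at most $h$ points $z_\nu\in\mathbb F_\sigma^3$, with repetitions allowed, one can find in time $\sigma^{O(1)}$ distinct lines $L_\nu\in\mathcal L(\sigma,h)$ such that $z_\nu\in L_\nu$ and the sets $L_\nu\setminus\{z_\nu\}$ are pairwise disjoint.*

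**Proof.** Choose the lines in order, so that $L_\nu$ meets no earlier line outside $z_\nu$. An earlier line through $z_\nu$ rules out only its own direction. An earlier line not through $z_\nu$ rules out only directions in the plane that it spans with $z_\nu$. There are at most two of these, since any three of our directions are linearly independent. So at most $2(h-1)$ of the $2h$ directions are ruled out. □

**Theorem 3.4** *Fix $\delta>0$, let $r\to\infty$, and let $\ell\ge\delta\log r$. There is a bound $N=(1-o(1))r\ell$ with the following property. Every CNF formula with at most $N$ variables and $s$ clauses of at most $(\log r)^{1/4}$ literals can be transformed into an equivalent sum system with $r$ unknowns, height at most $r2^\ell$, and size at most $(s+r)2^\ell r^{o(1)}$. The transformation takes time $(s+r)2^\ell(r\ell)^{O(1)}$.*

**Proof.** *Parameters.* Let $k=\lfloor(\log r)^{1/4}\rfloor$, and choose a prime $\sigma\in[k^{5/4},2k^{5/4}]$. A *position* is a point of $\mathbb F_\sigma^3$ or a line of $\mathcal L(\sigma,k)$. The number of positions is

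$$K=\sigma^3+2k\sigma^2=(1+o(1))\sigma^3.$$

Let $b=\lceil2\log K\rceil$. By the prime number theorem, we can assign distinct primes $p_z\in[2^b,2^{b+1}]$ to the positions $z$. Put

$$Q=\prod_zp_z,\qquad h=k\,2^{(b+1)k\sigma},\qquad B=hQ,\qquad q=\lfloor\ell/\log B\rfloor.$$

Then

$$\log B=(1+o(1))\,b\sigma^3=O(k^{15/4}\log k)=o(\log r). \tag{8}$$

In particular $h=r^{o(1)}$. Choose a prime $\tau\in[r^{1/3},2r^{1/3}]$, and let $r_0=r-2h\tau^2=(1-o(1))r$. The unknowns are $w_1,\dots,w_{r_0}$, together with one unknown $u_L$ for each $L\in\mathcal L(\tau,h)$.

*Storing the variables.* Call an integer $d\in[0,Q)$ a *valid digit* if both of the following hold:

- every residue $d\bmod p_z$ is less than $2^b$, and so can be read as a string of $b$ bits;
- the string at each line of $\mathcal L(\sigma,k)$ is the bitwise exclusive-or of the strings at its points.

By the Chinese remainder theorem, valid digits correspond bijectively to choices of the $b\sigma^3$ bits at the points. We impose the singleton constraints

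$$w_i=\sum_{j<q}d_{ij}B^j\quad\text{with all }d_{ij}\text{ valid}.$$

These unknowns store $N=r_0\,q\,b\sigma^3$ free bits, and $N=(1-o(1))r\ell$ by (8). Identify the variables of the formula with distinct stored bits.

*Reading a clause from a weighted sum.* Consider a clause. Suppose that its $\nu$-th variable is stored in the digit $d_{i_\nu j_\nu}$, at the point $z_\nu$. Apply Lemma 3.3 to these at most $k$ points, obtaining lines $L_\nu\in\mathcal L(\sigma,k)$.

Let $Y_\nu$ consist of the position $L_\nu$ and the $\sigma-1$ points of $L_\nu$ other than $z_\nu$. The sets $Y_\nu$ are pairwise disjoint. In a valid digit, the string at $z_\nu$ is the exclusive-or of the strings at the positions in $Y_\nu$. Define

$$\lambda_\nu=\prod_{\nu'\ne\nu}\ \prod_{z\in Y_{\nu'}}p_z,\qquad X=\sum_\nu\lambda_\nu w_{i_\nu}.$$

Since $\sum_\nu\lambda_\nu\le h$, no carries occur in base $B$. Thus $0\le X<B^q\le2^\ell$, and digit $j$ of $X$ is $\sum_\nu\lambda_\nu d_{i_\nu j}$.

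For $z\in Y_\nu$, the prime $p_z$ divides every multiplier except $\lambda_\nu$, which is invertible modulo $p_z$. So digit $j_\nu$ of $X$ determines $d_{i_\nu j_\nu}\bmod p_z$. Doing this for all $z\in Y_\nu$ recovers the $\nu$-th variable.

Let $T$ be the set of integers in $[0,B^q)$ for which this procedure finds residues below $2^b$ and returns values that satisfy the clause. The set $T$ is nonempty, and the stored assignment satisfies the clause exactly when $X\in T$.

*Replacing the weighted sum by a subset sum.* Identify the indices $1,\dots,r_0$ with distinct points of $\mathbb F_\tau^3$. For each $L\in\mathcal L(\tau,h)$, impose the constraints

$$u_L\in\{-\tau2^\ell,\dots,0\},\qquad u_L+\sum_{i\in L}w_i=0,$$

where points that are not indices are skipped. These constraints determine $u_L$ and place no further restriction on the $w_i$.

For the clause above, form a sequence in which the point $i_\nu$ is listed $\lambda_\nu$ times, for each $\nu$. Its length is at most $h$, so Lemma 3.3 assigns a line $L\in\mathcal L(\tau,h)$ to each term $i$. The group of unknowns

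$$\{u_L\}\cup\{w_{i'}:i'\in L,\ i'\ne i\}$$

has sum $-w_i$, and the groups of different terms are disjoint. The unknowns in their union $I$ therefore have sum $-X$. We express the clause by the constraint $(I,-T)$.

The resulting system is solvable if and only if the formula is satisfiable. Its height is at most $2\tau2^\ell\le r2^\ell$. Its size is

$$O\big((r+h\tau^3+s)2^\ell\big)\le(s+r)2^\ell r^{o(1)}.$$

Each set of allowed values is listed by testing all integers in its range, which gives the time bound. □

### 3.5 Proofs of the Main Results

**Proof of Theorem 3.1.** Apply Theorem 3.4 with

$$r=\lfloor(1-\eta/6)(n-\ell)\rfloor\qquad\text{and}\qquad\ell'=\lfloor(1-2\eta/3)\ell\rfloor$$

in place of $r$ and $\ell$. For large $n$ we have $r\ge n/3$ and $\ell'\ge(\delta/4)\log r$, and the clauses are short enough. The variables fit, because $(1-\eta/6)(1-2\eta/3)>1-\eta$.

Now apply Theorem 3.3 and Lemma 3.2. The resulting set is loadable exactly when $\varphi$ is satisfiable. Its dimension is at most $r+\ell'+O(\sqrt n)\le n$, and we pad it to $n$ with zero coordinates. Since $r^{o(1)}=2^{o(\ell)}$, the number of points is at most

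$$n\,2^{\eta\ell/2+\ell'+o(\ell)}\le n2^\ell.$$

The same estimate gives the running time. □

**Proof of Theorem 3.2.** We encode pairs of vertices as integers, as in [10]. Let $C_i\subseteq\{0,\dots,V-1\}$ number the vertices of class $i$. We may assume that the classes are nonempty and that every two are joined by an edge. Use $2k$ unknowns $w_i,w'_i$, with the constraints

$$w_i\in C_i,\qquad w'_i\in V\cdot C_i,\qquad w_i+w'_i\in(V+1)\cdot C_i.$$

These force $w'_i=Vw_i$. For $i<j$, add the constraint

$$w_i+w'_j\in\{a+Vb:\ a\in C_i\text{ is adjacent to }b\in C_j\}.$$

The solutions correspond to the required cliques. The system has size $O(k^2V^2)$ and height $O(V^2)$. Apply Theorem 3.3 and Lemma 3.2. □

**Proof of Corollary 3.1.** For large $n$ we have $\ell(n+1)\le\ell(n)+1$. Since $\ell(n)\le n/2$, this gives

$$E(n+1)\le(\ell(n)+1)(n-\ell(n))=(1+o(1))E(n).$$

Given a large $N$, let $n$ be least with $(1-\eta/2)E(n)\ge N$, and put $\ell=\ell(n)$. Then

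$$E(n)\le(1+o(1))\frac N{1-\eta/2},\qquad \sqrt N\le n=O(N),\qquad\ell=O(\sqrt N).$$

Also $N\log^cN\le n2^{\eta\ell/4}$, because $N\le n\ell$ and $\ell=\Omega(\log n)$. So Theorem 3.1, with $\eta/2$ in place of $\eta$, applies to formulas with $N$ variables and at most $N\log^cN$ clauses of at most $k=\lfloor(\log n)^{1/5}\rfloor$ literals. It produces an instance of $\mathrm{LOAD}_m$ in time $2^{O(\sqrt N)}$.

(a) Convert $\varphi$ to a 3-CNF formula with at most $N=O(|\varphi|)$ variables and clauses. As $n\log m=O(N)$, the supposed algorithm decides it in time $2^{O(\sqrt N)}+2^{O(N^{1-\eta})}$. This contradicts SH.

(b) We shorten the clauses by Schuler's branching [23]. First remove tautologies and repeated literals. While some clause has more than $k$ literals, branch in two ways: either replace the clause by its first $k$ literals, or make these literals false. Discard any branch that produces an empty clause.

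With $s\le N\log^cN$ clauses, a path makes at most $s$ moves of the first kind and at most $j=\lfloor N/k\rfloor$ of the second. So the number of leaves is at most

$$\binom{s+j}{j}=2^{O(N\log\log N/k)}=2^{o(N)}.$$

The formula is satisfiable exactly when some leaf is. Reduce each leaf to loading. The claim follows from $(1-\eta)/(1-\eta/2)<1-\eta/2$.

(c) Taking $k$ copies of the vertex set turns $k$-Clique into partitioned Clique. Theorem 3.2 then gives $n=O(k+\log V)$. So $2^{O(n)}=2^{O(k)}V^{O(1)}$, and $2^{o(n^2)}=V^{o(\log V)}$ when $k=O(\log V)$.

(d) With $V=k$, Theorem 3.2 gives $O(k^4)$ examples. Pad the dimension to a constant multiple $n$ of $k$, so that there are at most $n^4$ of them. □

### 3.6 Learning the 2 $\pi$-node Architecture

It is shown in [7] that polynomial-time learning is impossible unless RP = NP. We can now give the order of the exponent.

**Corollary 3.2** *Let $m$ be a sample bound and let $\epsilon=1/m(n)$. The 2 $\pi$-node architecture with binary inputs can be learned to error $\epsilon$ in time $2^{O(n\log(1/\epsilon))}$. If SH holds for randomized algorithms, then for no $\eta>0$ can it be learned in time $2^{O((n\log(1/\epsilon))^{1-\eta})}$.*

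**Proof.** By Lemma 3.1 the class has VC dimension $O(n)$. By [4], a sample of size $O((n/\epsilon)\log(1/\epsilon))$ from $(D^++D^-)/2$ then ensures, with probability at least $1/2$, that every consistent network has error below $\epsilon/2$ under this mixture. Theorem 2.1 finds such a network.

For the lower bound, take an instance of $\mathrm{LOAD}_m$ in which both labels occur. Run the learner for its allotted time on the uniform distributions over the positive and the negative examples. Accept if its output loads the data.

An unloadable instance is never accepted. On a loadable instance, error below $1/m(n)$ means that no example is misclassified, so we accept with probability at least $1/2$. The proof of Corollary 3.1(a) now gives a randomized algorithm that violates SH. □

The requirement to keep the architecture matters here. With unrestricted hypotheses, functions of three halfspaces can be learned with only subexponential dependence on $n$ [1].

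## 4 Two More Architectures Which Are as Hard to Load

Let $\mathcal H$ be the threshold activation, equal to 1 for $t>0$ and to 0 otherwise. The 2 $\mathcal H$-node architecture is the one studied by Blum and Rivest. Write $t_+=\max(0,t)$ for the ReLU. The NP-hardness of a closely related two-ReLU training problem was derived from 2HP in [5].

**Theorem 4.1** *Theorems 2.1, 3.1 and 3.2, and Corollaries 3.1 and 3.2, remain true when $\pi$ is replaced by $\mathcal H$ or by the ReLU.*

**Proof.** *Threshold nodes.* The positive region is an intersection or a union of two halfspaces. In Lemma 3.2, keep only the four layers with $z_3=z_4=0$. If $D$ has a solution, then the conditions $F>0$, $G>0$ classify these layers. Conversely, an intersection solves $D$ on the copy $0000$. A union is covered by the argument for form (II), which uses only these four layers.

For the upper bound, enumerate the signs of the values $a(x)$, and the threshold function of two bits computed by the output node. Each example is then always classified correctly, never classified correctly, or imposes one linear inequality on $b$.

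*ReLU nodes.* Region (2) is exactly $\{(1-a)_++(1-b)_+<1\}$, so Lemma 3.2(a) supplies a ReLU network.

For the converse, rescale so that $\alpha,\beta\in\{1,-1\}$, representing a node with output weight zero by a zero input. Since $a_++b_+=\max(0,a,b,a+b)$, equal signs give a region of form (I) or (II). For opposite signs, the region $\{a_+-b_+>\gamma\}$ equals

$$\{0>\gamma,\ 0>\gamma+b\}\ \cup\ \{a>\gamma,\ a>\gamma+b\}.$$

This has form (III), so Lemma 3.2(b) applies in all cases.

For the upper bound, fix $\alpha,\beta$ and enumerate the signs of $\gamma$ and of all $a(x)$ and $\alpha a(x)-\gamma$. They determine which linear expression equals $\gamma-\alpha a(x)_+$, as well as its sign. The condition $\beta b(x)_+>\gamma-\alpha a(x)_+$ is then constant or linear.

For both activations, the number of sign vectors is within the bound used in Theorem 2.1. □

## 5 Conclusion and Open Problems

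Restricting a three-node network to binary inputs does not remove the $m^{\Theta(n)}$ barrier known for real inputs. A single weight can be made to hold almost $\log(m/n)$ independent Boolean choices, which is as many as enumeration pays for. Under SH, the exponent of the loading problem is therefore $n^{2-o(1)}$. The following questions are left open.

- When $m=2^{\Theta(n)}$, the ruler occupies a constant fraction of the coordinates. For unrestricted $m$, our reduction encodes about $n^2/4$ variables, while the algorithm takes time $2^{n^2}$. Which constant is correct?
- Corollary 3.1(b) ties the sharp constant to formulas with quasilinearly many clauses. We know of no $2^{(1-\eta)N}$ algorithm for these, but their hardness is less established than the assumptions of section 1.1. Can the reduction handle polynomially many clauses of arbitrary length?
- Does the bound $2^{n^{2-o(1)}}$ hold for the logistic sigmoid? Does it survive when the trainer may use any constant number of hidden nodes?
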